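# Learning Nested Task Groups from a Near-Optimal Number of Tasks in Gaussian Multi-Task Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) methods often assume that tasks form groups at several levels, but the amount of data needed to learn such a structure has not been determined. We study this question for linear regression tasks with $d$ standard Gaussian features, $n$ samples per task, and Gaussian noise no larger than the target accuracy. Suppose that every group splits into $\beta$ equally likely subgroups, that separations shrink by a known factor $\phi\ge4$ per level, and that the last level has $K$ groups. Let $D=\log\beta/\log\phi$. We give a polynomial-time algorithm that recovers the number of levels, the tree and all group parameters from

$$d\,K^{\max\{1,\;2-n/D\}}$$

tasks, up to logarithmic factors and a fixed power of $\beta$. When the noise is a small fixed fraction of the finest separation, no estimator can locate the parameters with fewer tasks, up to the same factors and a factor $n$. At this noise level, $n=D$ is also the threshold for assigning a single task to its groups at almost all levels. These results follow from general theorems. The algorithm works for every doubling distribution of tasks, with no separation assumption. For every balanced doubling distribution, one explicit quantity gives the local minimax number of tasks, up to similar factors.

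## Introduction

MTL (Caruana 1997) is most useful when each task has too few samples to be learned alone. A task then has to borrow data from similar tasks, and the learner has to find out which ones these are. Task grouping methods do so by clustering the tasks (Jacob, Bach, and Vert 2008; Kang, Grauman, and Sha 2011). Han and Zhang (2015) argued that one partition is often too crude. They wrote the parameter matrix as a sum of components, with one grouping per component, and proposed the convex MeTaG method to recover all the groupings. They left the learning of the number of levels as future work.

Their proposal raises a basic question. A hierarchy with $H$ levels and $\beta$ subgroups per group has $K=\beta^H$ groups at the bottom. How many tasks, and how many samples per task, does it take to learn all of them? MeTaG does not answer this, because its minimizers use only one level (Proposition 1). Single-level methods can be applied to the $K$ bottom groups. Their guarantees ask for about $dK^2$ tasks together with some tasks of about $\sqrt K$ samples (Kong et al. 2020; Jain et al. 2023), or for a large unspecified polynomial in $d$ and $K$ (Cao, Qi, and Wang 2026).

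In this paper, we answer the question for nested groups under Gaussian designs, at accuracies down to the noise level. The answer depends on the dimension $D=\log\beta/\log\phi$ of the hierarchy, where $\phi$ is the ratio between the scales of consecutive levels. Fix $\beta$, $\phi$ and $n$, ignore logarithms, and let the noise be a small fixed fraction of the finest separation.

- If $n>D$, about $dK$ tasks are necessary and sufficient, which is the number of unknown parameters. A task can then be placed correctly at all but the last few levels. The condition on $n$ does not involve $d$, $K$ or $H$.
- If $n<D$, a constant fraction of the levels of a task cannot be determined, even by someone who knows the hierarchy. The hierarchy itself can still be learned, from about $dK^{2-n/D}$ tasks and from no fewer.

One polynomial-time algorithm attains both bounds without being told $H$. It works from the top down and refines each group with a statistic whose mean ignores distant tasks and whose variance is a truncated Riesz potential of the task distribution. We show that the same potential bounds the Fisher information. This gives a lower bound around every balanced distribution, rather than only for a worst-case example.

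**Notations:** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, also for complex arguments, and $\mathrm i=\sqrt{-1}$. $B(c,r)$ is a closed ball. $C$ denotes an absolute constant that may change between occurrences. Running time counts operations on real numbers, with eigendecompositions and explicit one-dimensional integrals treated as polynomial-time operations.

## The Multi-Level Model

Let $\mu$ be an unknown distribution with support $\mathcal W\subset B(0,1)\subset\mathbb R^d$. We observe $m$ independent tasks $(X_i,y_i)$, where

$$w_i\sim\mu,\qquad y_i=X_iw_i+\sigma\xi_i. \tag{1}$$

The entries of $X_i\in\mathbb R^{n\times d}$ and $\xi_i\in\mathbb R^n$ are independent standard Gaussians, independent of $w_i$. The noise level $\sigma\ge0$ is unknown. A finite set *$\varepsilon$-recovers* $\mathcal W$ if its Hausdorff distance to $\mathcal W$ is at most $\varepsilon$.

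Our main example is a **regular hierarchy** with $H\ge1$ levels, branching number $\beta\ge2$ and ratio $\phi\ge4$. Here $\mu$ is uniform on $K=\beta^H$ points $w_a\in B(0,1/2)$, indexed by $a\in\{1,\dots,\beta\}^H$, and

$$\tfrac12\phi^{-h}\le|w_a-w_{a'}|\le\phi^{-h}\quad\text{if $a$ and $a'$ first differ at position $h$.} \tag{2}$$

A level-$h$ group consists of the leaves that share their first $h$ indices. For instance, (2) holds for $w_a=\sum_{h}u_{a_1\cdots a_h}$ when the level-$h$ increments have norm $\phi^{-h}/2$ and all increments are orthogonal. This is the decomposition $W=\sum_hW_h$ of Han and Zhang (2015), with nested groups and geometrically decreasing components. A random projection gives examples whenever $d\ge C\log K$.

MeTaG minimizes a loss that depends only on $\sum_hW_h$, plus the penalty $\sum_h\lambda_h\Omega(W_h)$. Here $\Omega$ is the sum of the distances between all pairs of columns, and $\lambda_1>\dots>\lambda_H>0$.

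**Proposition 1** *At every minimizer of the MeTaG objective, all columns of $W_h$ are equal for each $h<H$.*

*Proof.* Replace $(W_h,W_H)$ by $(0,W_h+W_H)$. The loss is unchanged. Since $\Omega$ is a seminorm, the penalty drops by at least $(\lambda_h-\lambda_H)\Omega(W_h)$. Hence $\Omega(W_h)=0$. ∎

A different procedure is therefore needed. We design it for a class much larger than (2). Write $M(w,\rho)=\mu(B(w,\rho))$.

**Assumption 1** *For a known $b\ge3$, $\mu$ is $b$-doubling: $M(w,2\rho)\le b\,M(w,\rho)$ for all $w\in\mathcal W$ and $\rho>0$.*

This limits the branching at each scale. It allows unequal groups, branches of different depths, groups that touch, and infinitely many levels. We call $\mu$ **$b$-balanced** if it is $b$-doubling and also $M(w,\rho)\le b\,M(w',\rho)$ for all $w,w'\in\mathcal W$ and $\rho>0$.

The number of tasks will be expressed through

$$V_n(c,\rho)=\int\min\Big\{1,\frac{\rho}{|w-c|}\Big\}^n d\mu(w)=\int_0^1M(c,\rho x^{-1/n})\,dx, \tag{3}$$

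$$\Gamma_n(\rho)=\sup_{w\in\mathcal W}\frac{V_n(w,\rho)}{M(w,\rho)^2},\qquad \Gamma_n^*(\varepsilon)=\sup_{\varepsilon\le\rho\le1}\Gamma_n(\rho). \tag{4}$$

Informally, $1/M$ is the number of groups of radius $\rho$, and $V_n/M$ is the number of groups that $n$ samples cannot tell apart from a given one. The quantity $\Gamma_n$ is their product.

## Estimation Procedure

Given $b$, an accuracy $\varepsilon$ and a failure probability $\delta$, set

$$\ell=\log b,\quad L=2^{21},\quad \eta=2^{-7},\quad \lambda=L\sqrt\ell,\quad t=3\lambda,\quad \gamma=e^{-t^2/8192},$$

$$J=\lceil C_1\ell\rceil,\quad k=2^{6J},\quad \Lambda=\lceil10\log(m/\delta)\rceil,\quad h_*=\lceil\log_2(1/\varepsilon)\rceil,$$

where $C_1$ is a sufficiently large absolute constant. We use at most $\lceil\log_2b\rceil+1$ samples of each task. In this section and in the analysis of the procedure, $n$ is the number used, so $n\le4\ell$ and $2^n\le b^3$. The tasks are split into $(J+3)h_*$ batches of $N=\lfloor m/((J+3)h_*)\rfloor$ tasks.

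Fix a center $c\in\mathbb R^d$ and a scale $r\ge\varepsilon\ge\sigma$. For a task with parameter $w$ and samples $(x_l,y_l)$, put

$$v=\frac{w-c}r,\qquad u=\lambda v,\qquad s=\frac\sigma r,\qquad \tau^2=|v|^2+s^2,\qquad e_l=\frac{y_l-\langle x_l,c\rangle}r .$$

The residuals $e_l$ are observable. Given $w$, they are independent $\mathcal N(0,\tau^2)$. Define the weight

$$\omega(v)=(1+\tau^2)^{-(n-1)/2}\int_t^{t+1}e^{-\vartheta^2\tau^2/2}\,d\vartheta, \tag{5}$$

and the localized measure $d\nu=\omega\,d\mu$. Its total mass $f(c)$ is the *score* of $c$.

Let $\Psi_j(u)=u^{\otimes j}/\sqrt{j!}$. Let $U$ and $U'$ be real linear maps of norm at most one, from tensors of orders $j$ and $j'$ to $\mathbb R^p$ and $\mathbb R^{p'}$, with $p'\le p$. Put $q=j+j'$. Draw $z\sim\mathcal N(0,I_d)$, set $\zeta=x_1+\mathrm iz$, and define

$$Y=\Big(\int_t^{t+1}\Big(\frac{\lambda}{\mathrm i\vartheta}\Big)^{q}e^{\mathrm i\vartheta e_1}d\vartheta\Big)\exp\Big(-\frac12\sum_{l=2}^ne_l^2\Big)\,\big(U\Psi_j(\zeta)\big)\big(U'\Psi_{j'}(\zeta)\big)^T . \tag{6}$$

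**Proposition 2** $\ \mathbb EY=\int\big(U\Psi_j(u)\big)\big(U'\Psi_{j'}(u)\big)^Td\nu.$

*Proof.* Condition on $w$. For $a\in\mathbb R^d$ we have $\mathbb E\,e^{\mathrm i\vartheta e_1+\langle a,\zeta\rangle}=e^{\mathrm i\vartheta\langle a,v\rangle-\vartheta^2\tau^2/2}$. Differentiating at $a=0$ gives $\mathbb E[e^{\mathrm i\vartheta e_1}\zeta^{\otimes q}]=(\mathrm i\vartheta v)^{\otimes q}e^{-\vartheta^2\tau^2/2}$. Each other sample contributes the independent factor $\mathbb Ee^{-e_l^2/2}=(1+\tau^2)^{-1/2}$. ∎

We estimate such a moment by the real part of the batch average of $Y\mathbf 1\{\|Y\|\le B\}$, for a truncation level $B$. The score is the case $q=0$, $U=U'=1$. There $|Y|\le1$, and we define $\hat f(c)$ without truncation.

To find the subgroups near $c$, we use the tensors $T_j=\int\Psi_j(u)\,d\nu$ for $j\le J$. They are too large to store, so Algorithm 2 keeps them in a factored form. Below, $T[\cdot]$ denotes contraction over all indices of $T$ but the last.

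**Algorithm 1: The top-down scheme.**

1. Set $S_0=\{0\}$.
2. For $h=0,\dots,h_*-1$:
   - Put $r=2^{-h}$ and run Algorithm 2 on $(c,r)$ for every $c\in S_h$. These calls share $J+3$ new batches.
   - Let $S_{h+1}$ be a maximal subset of the returned points with pairwise distances greater than $r/4$. Abort if it has more than $m$ points.

**Algorithm 2: Expanding a center $c$ at scale $r$.**

1. On a new batch, compute $\hat T_0=\hat f(c)$. Set $B=N\hat f(c)/(k^2\Lambda)$ and $U_0=1$.
2. For $j=1,\dots,J$, let $Z_j=(U_{j-1}\otimes I_d)\Psi_j(u)$. On a new batch, estimate $\Sigma_j=\int Z_jZ_j^Td\nu$ and symmetrize the estimate. Let the rows of $Q_j$ be its $k$ leading orthonormal eigenvectors, or all of them if there are fewer. Set $U_j=Q_j(U_{j-1}\otimes I_d)$.
3. On a new batch, estimate $U_jT_j$ for $1\le j\le J$. Let $\hat T_j$ be $U_j^T$ times this estimate.
4. Repeat $k\Lambda$ times: draw independent $g,z_1,\dots,z_k\sim\mathcal N(0,I_d)$ and compute
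$$\hat F=\frac1k\operatorname{Re}\sum_{a=1}^k\sum_{j<J}\langle\hat T_j,\Psi_j(g+\mathrm iz_a)\rangle,\qquad \hat G=\frac1k\operatorname{Re}\sum_{a=1}^k\sum_{j<J}\sqrt{j+1}\;\hat T_{j+1}[\Psi_j(g+\mathrm iz_a)].$$
Propose the point $c+r\hat G/(\lambda\hat F)$ if $\hat F>0$ and this point lies in $B(c,2r)$.
5. On a new batch, estimate the score of every proposal. Return those whose estimate is at least $\gamma^4$ times the largest one.

The recursion $U_j\Psi_j(\zeta)=Q_j\big(U_{j-1}\Psi_{j-1}(\zeta)\otimes\zeta\big)/\sqrt j$ evaluates everything with matrices of size at most $kd\times kd$. Each point of $S_{h+1}$ is a point of $S_h$ plus an increment of norm at most $2^{1-h}$, so the output is itself a multi-level decomposition.

## Theoretical Analysis

We first state the guarantee for the algorithm. It needs neither separation nor balance.

**Theorem 1** *In model (1), let $\mu$ be $b$-doubling, $n\ge1$, $\varepsilon,\delta\in(0,1/2]$ and $\sigma\le\varepsilon$. Suppose that*

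$$m\ge b^C\,d\,\Gamma_n^*(\varepsilon)\,\log(2/\varepsilon)\log(m/\delta). \tag{7}$$

*Then Algorithm 1 runs in time polynomial in $m$. With probability at least $1-\delta$, the set $S_h$ $2^{-h}$-recovers $\mathcal W$ for every $h\le h_*$. In particular, $S_{h_*}$ $\varepsilon$-recovers $\mathcal W$.*

The next theorem shows that $d\,\Gamma_n(\varepsilon)$ is the statistical complexity around every balanced distribution.

**Theorem 2** *In model (1), let $\mu$ be $b$-balanced, $n\ge1$ and $0<\varepsilon\le1/100$.*

*(a) Let $\sigma\le\varepsilon$. An exponential-time estimator that knows only $b$ and $\varepsilon$ achieves $\varepsilon$-recovery with probability at least $1-\delta$ whenever*

$$m\ge b^C\,\Gamma_n(\varepsilon)\big(d\log(2/\varepsilon)+\log(1/\delta)\big).$$

*(b) Let $\sigma=\varepsilon$ and $\mathcal W\subset B(0,1/2)$. There is a family of $b^6$-balanced distributions, each obtained from $\mu$ by moving every point by at most $113\varepsilon$, with the following properties. For every member and every $\rho\ge\varepsilon$, the quantity in (4) is at most $b^C\Gamma_n(\rho)$. If*

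$$m\le\frac{d\,\Gamma_n(\varepsilon)}{b^C\,n\log(2/\varepsilon)}, \tag{8}$$

*then every estimator fails to $\varepsilon$-recover the support with probability at least $1/100$ under some member.*

For regular hierarchies we obtain explicit rates, together with the levels and the memberships.

**Theorem 3** *Let $\mu$ be a regular hierarchy, $b\ge\max\{\beta,3\}$, $D=\log\beta/\log\phi$ and $\varepsilon_H=\phi^{-H}/400$.*

*(a) Let $\delta\in(0,1/2]$, $\varepsilon>0$ and $\sigma\le\varepsilon\le\varepsilon_H$. Suppose that*

$$m\ge b^C\,d\,K^{\max\{1,\,2-n/D\}}\,H\log(2/\varepsilon)\log(m/\delta).$$

*Then a polynomial-time algorithm given $b,\phi,\varepsilon,\delta$ returns, with probability at least $1-\delta$, the number $H$, the groups of every level, and every $w_a$ to within $\varepsilon$.*

*(b) Let $\sigma=\varepsilon=\varepsilon_H$ and $m\le d\,K^{\max\{1,\,2-n/D\}}/(b^Cn\log(2/\varepsilon))$. For every estimator, the leaves can be moved by at most $\phi^{-H}/32$ each so that $\varepsilon$-recovery fails with probability at least $1/100$.*

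*(c) Let $n>D$ and suppose that (a) has succeeded. Assign a new task to the estimated leaf with the smallest residual norm. The probability that its level-$h$ group is wrong is at most*

$$\beta\,(6\varepsilon\phi^H)^n\,\frac{\phi^{-(n-D)(H-h)}}{1-\phi^{-(n-D)}} .$$

*(d) Let $n<D$ and $\sigma=\varepsilon_H$. Any rule, even one that knows $\mu$, finds the level-$h$ group of a new task with probability at most $b^C\beta^{\,nH/D-h}$.*

**Remark 1** *If the distances in (2) lie between $\frac9{16}\phi^{-h}$ and $\frac{15}{16}\phi^{-h}$, as in the orthogonal example, the moved leaves in (b) again form a regular hierarchy. Parts (a) and (b) then give the minimax exponent of $K$ for this class. Since $\varepsilon$ enters (a) only through a logarithm, it can be chosen conservatively and need not reveal $H$.*

**Remark 2** *For balanced $\mu$, Algorithm 1 matches the lower bound, up to $nb^C$ and logarithms, whenever $\Gamma_n^*(\varepsilon)$ is comparable to $\Gamma_n(\varepsilon)$. By Lemma 1(d), this always holds when $n\ge\log_2b+1$. It also holds for every $n$ when $M(w,\rho)\asymp\rho^D$ for $\rho\le1$. In that case (3) gives $\Gamma_n(\varepsilon)\asymp\varepsilon^{-\max\{D,\,2D-n\}}$, with an extra logarithm at $n=D$.*

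**Remark 3** *The constant $C$ is very large, and we make no claim of practicality. The bounds are sharp in $d$ and in the exponent of $K$ when $b=K^{o(1)}$, that is, for deep hierarchies. They are not sharp for a single level, where $b$ is of order $K$.*

## Related Work

Hierarchies of tasks have been modeled with Bayesian priors (Daumé III 2009) and with convex penalties (Han and Zhang 2015; Yu et al. 2017). These works do not determine the required number of tasks. Sharp rates are known when the tasks share a low-dimensional subspace (Tripuraneni, Jin, and Jordan 2021; Cai, Chakraborty, and Kpotufe 2026). A hierarchy of small dimension $D$ can span all of $\mathbb R^d$, so they do not cover our setting.

The closest results treat $K$ groups at a single level. Kong et al. (2020) and Jain et al. (2023) combine many small tasks with some larger ones. For $n=1$, Chen, Li, and Song (2020) gave a subexponential algorithm, Diakonikolas and Kane (2020) a quasi-polynomial one, and Cao, Qi, and Wang (2026) a polynomial one. Any distribution whose atoms have weights at least $1/b$ and sum to one is $b$-doubling, so Theorem 1 includes polynomial-time $\varepsilon$-recovery in that case. We do not claim this case as new.

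Several of our tools come from this literature.

- Fourier transforms of residuals were used by Chen, Li, and Song (2020).
- Shrinking and pruning a list of centers appears in Diakonikolas and Kane (2020), Diakonikolas et al. (2026), and Cao, Qi, and Wang (2026). The last paper also weights samples by their residuals.
- The degree-by-degree compression of moments is due to Liu and Li (2022) and Diakonikolas and Kane (2025).
- Random Gaussian contractions of moment tensors appear in Barak, Kelner, and Steurer (2015), and complex ones in Diakonikolas et al. (2026).

The kernel in (3) comes from the theory of projections of fractals (Falconer and Howroyd 1997). When the prior is known, it is a familiar fact that its dimension governs the number of measurements needed to decode one signal (Wu and Verdú 2012). Parts (c) and (d) of Theorem 3 are of that type.

Our contribution is the cost of learning an unknown hierarchy. This comprises the quantity $\Gamma_n$, the matching bounds with their transition at $n=D$, and an algorithm whose polynomial overhead depends on the local branching instead of on $K$.

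## Proofs

### Preliminaries

For $c\in\mathbb R^d$, let $w_c$ be a nearest point of $\mathcal W$. Then $|w-w_c|\le2|w-c|$ for all $w\in\mathcal W$. Together with $V_n\ge M$, this gives

$$V_n(c,r)\le2^n\,\Gamma_n(r)\,M(w_c,r)^2,\qquad 1/M(w_c,r)\le\Gamma_n(r). \tag{9}$$

**Lemma 1** *Let $\mu$ be $b$-doubling and $w,w'\in\mathcal W$.*

*(a) If $|w-w'|\le7r$, then $M(w,r)\le b^3M(w',r)$.*

*(b) For $0<x\le1$, a subset of $\mathcal W\cap B(w,R)$ with pairwise distances greater than $xR$ has at most $b^{\log_2(12/x)}$ points.*

*(c) If $a\ge4\ell$, then $\int e^{-a|w''-w|^2/r^2}d\mu(w'')\le2M(w,r)$.*

*(d) If $n\ge\log_2b+1$, then $V_n(w,r)\le3b\,M(w,r)$.*

*Proof.* For (a), use $B(w,r)\subset B(w',8r)$. For (b), the balls of radius $xR/2$ around the points are disjoint and lie in $B(w,2R)$. Each of them covers $B(w,2R)$ after $\lceil\log_2(6/x)\rceil$ doublings. For (c) and (d), split the space into dyadic shells around $w$. This bounds the two integrals by $M(w,r)$ times $1+\sum_{j\ge1}b^{j-4^j}$ and $1+\sum_{j\ge1}b^j2^{-(j-1)n}$, respectively. ∎

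By (d), discarding the samples beyond the first $\lceil\log_2b\rceil+1$ increases $\Gamma_n$ by a factor of at most $3b$. It therefore suffices to prove the upper bounds for the reduced $n$.

Let $A=\int_t^{t+1}e^{-\vartheta^2s^2/2}d\vartheta$. This number does not depend on $c$, and $b^{-C}\le A\le1$ because $s\le1$. From (5),

$$\omega(v)=A\,e^{-t^2|v|^2/2}\chi(v)=A\,e^{-9|u|^2/2}\chi(v), \tag{10}$$

where $0<\chi\le1$ everywhere, and $\chi(v)\ge6^{-n/2}e^{-4t-2}\ge b^{-13L}$ for $|v|\le2$.

### Accuracy of the Localized Moments

We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Take $N$ independent copies of a centered complex $p\times p'$ matrix $Z$ with $\|Z\|\le R$ and $\|\mathbb EZZ^*\|,\|\mathbb EZ^*Z\|\le\bar V$. Their average has norm at most $C(\sqrt{\bar V\Lambda/N}+R\Lambda/N)$, except with probability $(p+p')e^{-\Lambda}$.

**Lemma 2** *Let $\bar V=C^{q+1}p\,V_n(c,r)$. For any $B>0$ and $\Lambda\ge1$, the truncated estimate of $\mathbb EY$ has operator-norm error at most $C(\bar V/B+B\Lambda/N)$, except with probability $2pe^{-\Lambda}$. Also, except with probability $2e^{-\Lambda}$,*

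$$|\hat f(c)-f(c)|\le C\big(\sqrt{V_n(c,r)\Lambda/N}+\Lambda/N\big).$$

*Proof.* Write $Y=\kappa\,\alpha\alpha'^T$, where $\kappa$ is the scalar factor in (6). Integration by parts in $\vartheta$ gives

$$|\kappa|\le\min\{1,2/|e_1|\}\exp\Big(-\frac12\sum_{l\ge2}e_l^2\Big).$$

Let $T,T'$ be complex tensors of norm at most one, and let $P=\langle T,\Psi_j(\zeta)\rangle\langle T',\Psi_{j'}(\zeta)\rangle$. We claim that

$$\mathbb E|\kappa P|^2\le C^{q+1}V_n(c,r). \tag{11}$$

Wick's formula gives $\mathbb E|\langle T,\Psi_j(\zeta)\rangle|^2\le2^j|T|^2$. By hypercontractivity, the $L^8$ norm of a Gaussian polynomial of degree $j$ is at most $7^{j/2}$ times its $L^2$ norm. Hence $\mathbb E|P|^4\le C^{q+1}$.

Condition on $w$, and suppose $|v|\ge1$. Let $\bar x=\langle x_1,v\rangle/|v|$. The function $Q(\bar x)=\mathbb E[|P|^2\mid\bar x]$ is a polynomial of degree at most $2q$ with Gaussian $L^2$ norm at most $C^{q+1}$. Cramér's inequality bounds every orthonormal Hermite polynomial by $1.09\,e^{\bar x^2/4}$. Expanding $Q$ in these polynomials gives $e^{-\bar x^2/2}Q(\bar x)\le C^{q+1}$. Write $e_1=|v|\bar x+s\xi$, where $\xi$ is independent of $\zeta$. Then

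$$\mathbb E\big[\min\{1,4/e_1^2\}|P|^2\big]\le C^{q+1}\,\mathbb E_\xi\int\min\Big\{1,\frac4{(|v|\bar x+s\xi)^2}\Big\}d\bar x=\frac{8C^{q+1}}{|v|}.$$

Each other sample contributes $\mathbb Ee^{-e_l^2}=(1+2\tau^2)^{-1/2}\le1/|v|$. For $|v|<1$ we simply use $|\kappa|\le1$. Averaging over $w$ proves (11).

Sum (11) over the coordinates of $\alpha$ or $\alpha'$. For complex unit vectors $a,a'$ this gives

$$\mathbb E|\kappa|^2|\langle a,\alpha\rangle|^2|\alpha'|^2\le\bar V,\qquad \mathbb E|\kappa|^2|\langle a',\alpha'\rangle|^2|\alpha|^2\le\bar V .$$

These are the variance bounds needed for Bernstein's inequality. Since $\mathbf 1\{\|Y\|>B\}\le|\kappa||\alpha||\alpha'|/B$, they also show, by Cauchy–Schwarz, that the truncation bias is at most $\bar V/B$. The first claim follows from $2\sqrt{\bar V\Lambda/N}\le\bar V/B+B\Lambda/N$. For the score there is no bias, and $|Y|\le1$. ∎

### Scores

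**Lemma 3** *Let $\alpha=|c-w_c|/r$. Then $f(c)\le2Ae^{-t^2\alpha^2/4}M(w_c,r)$. If $\alpha\le1$, then also $f(c)\ge Ab^{-14L}e^{-t^2(\alpha+\eta)^2/2}M(w_c,r)$.*

*Proof.* On $\mathcal W$ we have $|v|^2\ge\alpha^2/2+|w-w_c|^2/(8r^2)$. The upper bound follows from (10) and Lemma 1(c). For the lower bound, integrate (10) over $B(w_c,\eta r)$, which has mass at least $b^{-7}M(w_c,r)$. ∎

**Lemma 4** *Let $\mathcal C$ be a finite set and $M>0$. Suppose that every $c'\in\mathcal C$ satisfies $b^{-3}M\le M(w_{c'},r)\le b^3M$ and $|\hat f(c')-f(c')|\le AM\gamma^8$. Suppose also that some point of $\mathcal C$ is within $\eta r$ of $\mathcal W$. Then the rule in Step 5 keeps every point within $\eta r$ of $\mathcal W$, and keeps no point farther than $r/16$ from $\mathcal W$.*

*Proof.* Our choice of $L$ gives $\gamma\le b^{-14L-4}$. By Lemma 3, the ratio $\hat f(c')/(AM)$ is

- at most $3b^3\le\gamma^{-1}$ for every point;
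- at least $b^{-14L-3}\gamma-\gamma^8\ge\gamma^2$ for points within $\eta r$ of $\mathcal W$;
- at most $3b^3\gamma^8\le\gamma^7$ for points farther than $r/16$.

The threshold therefore lies between $AM\gamma^6$ and $AM\gamma^3$. ∎

### Compressed Tensors and Proposals

In this subsection $|c-w_c|\le r$ and $M=M(w_c,r)$. By (10) and Lemma 1(c),

$$\int e^{4|u|^2}d\nu\le\int e^{-\lambda^2|w-w_c|^2/(8r^2)}d\mu\le2M .$$

Since $|u|^{2j}/j!\le4^{-j}e^{4|u|^2}$, it follows that

$$\int|\Psi_j(u)|^2d\nu\le2\cdot4^{-j}M,\qquad |T_j|\le\int|\Psi_j(u)|\,d\nu\le2\cdot2^{-j}M. \tag{12}$$

**Lemma 5** *If every estimate in Steps 1–3 has operator-norm error at most $M/k$, then $|\hat T_j-T_j|\le3(j+1)Mk^{-1/4}$ for all $j\le J$.*

*Proof.* Each $U_i$ has orthonormal rows, so $\operatorname{tr}\Sigma_i\le2M$ and the $(k+1)$-th eigenvalue of $\Sigma_i$ is at most $2M/k$. Let $\Pi_i=I-Q_i^TQ_i$. Weyl's inequality gives $\|\Pi_i\Sigma_i\Pi_i\|\le4M/k$.

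Put $P_i=U_i^TU_i$ and

$$R_i=P_{i-1}\otimes I_d-P_i=(U_{i-1}\otimes I_d)^T\,\Pi_i\,(U_{i-1}\otimes I_d).$$

Then $R_i$ is an orthogonal projection, and $I-P_j=\sum_{i=1}^jR_i\otimes I$. Viewed as a $d^i\times d^{j-i}$ matrix,

$$(R_i\otimes I)T_j=\binom ji^{-1/2}\int R_i\Psi_i(u)\,\Psi_{j-i}(u)^Td\nu .$$

By Cauchy–Schwarz and (12), its operator norm is at most $\sqrt{(4M/k)(2M)}$ and its nuclear norm is at most $2M$. The squared Frobenius norm is at most the product of the two. Thus $|(I-P_j)T_j|\le3jMk^{-1/4}$. Finally, $|\hat T_j-P_jT_j|\le M/k$. ∎

**Lemma 6** *Suppose that the conclusion of Lemma 5 holds. Except with probability $b^{14}e^{-\Lambda}$, every point of $\mathcal W\cap B(c,r)$ is within $\eta r$ of a proposal from Step 4.*

*Proof.* Define

$$F(g)=\int e^{\langle g,u\rangle-|u|^2/2}d\nu,\qquad G(g)=\int u\,e^{\langle g,u\rangle-|u|^2/2}d\nu .$$

*Approximation.* The normalized Hermite tensor $\mathrm{He}_j(g)=\mathbb E_z\Psi_j(g+\mathrm iz)$ satisfies $\mathbb E\langle T,\mathrm{He}_j(g)\rangle^2\le|T|^2$ for real $T$. Expanding $e^{\langle g,u\rangle-|u|^2/2}=\mathbb E_ze^{\langle g+\mathrm iz,u\rangle}$ gives

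$$F=\sum_{j\ge0}\langle T_j,\mathrm{He}_j\rangle,\qquad G=\sum_{j\ge0}\sqrt{j+1}\;T_{j+1}[\mathrm{He}_j].$$

Both series converge in $L^2$ by (12). Let $\mathcal E=|\hat F-F|+|\hat G-G|$ for one repetition of Step 4. Its $L^2$ norm has three parts.

- The omitted degrees contribute at most $CJ2^{-J}M$, by (12).
- The tensor errors contribute at most $CJ^3k^{-1/4}M$, by Lemma 5.
- The average over $z_1,\dots,z_k$ contributes at most $CJ^32^{J/2}k^{-1/2}M$, because $\mathbb E|\langle T,\Psi_j(g+\mathrm iz)\rangle|^2\le2^j|T|^2$.

Since $k=2^{6J}$,

$$(\mathbb E\mathcal E^2)^{1/2}\le CJ^32^{-J}M, \tag{13}$$

where $C$ does not depend on $C_1$.

*A favorable set of probes.* Fix $w_0\in\mathcal W\cap B(c,r)$. Put $u_0=\lambda(w_0-c)/r$, $\Delta=u-u_0$ and $M_0=M(w_0,r)\ge b^{-3}M$. Consider first the shifted probe $g=10u_0+g'$ with $g'\sim\mathcal N(0,I_d)$. By (10),

$$e^{\langle g,u\rangle-|u|^2/2}d\nu=A\,e^{5|u_0|^2+\langle g',u_0\rangle}\;e^{\langle g',\Delta\rangle-5|\Delta|^2}\chi\,d\mu . \tag{14}$$

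Let

$$I_0=\int e^{\langle g',\Delta\rangle-5|\Delta|^2}\chi\,d\mu,\qquad I_1=\int_{|\Delta|>\eta\lambda/4}|\Delta|\,e^{\langle g',\Delta\rangle-5|\Delta|^2}d\mu .$$

Then $|G/F-u_0|\le\eta\lambda/4+I_1/I_0$.

The ball $B(w_0,r/L)$ has mass at least $b^{-L}M_0$. On it, $|\Delta|\le\sqrt\ell$ and $\chi\ge b^{-13L}$. Let $\bar\Delta$ be the $\mu$-mean of $\Delta$ on this ball. With probability at least $0.95$, both $\langle g',\bar\Delta\rangle\ge-2\sqrt\ell$ and $\langle g',u_0\rangle\ge-2|u_0|$. On this event, Jensen's inequality and (14) give

$$I_0\ge b^{-15L}M_0,\qquad F\ge AI_0/2\ge F_0:=Ab^{-16L}M .$$

Next, the bound $|\Delta|\le e^{|\Delta|^2/2}$ and Lemma 1(c) give

$$\mathbb EI_1\le e^{-3\eta^2\lambda^2/16}\int e^{-|\Delta|^2}d\mu\le2b^{-24L}M_0 .$$

So $I_1\le20b^{-24L}M_0$ with probability at least $0.9$. On both events, $I_1/I_0\le1\le\eta\lambda/4$. Hence the set

$$\mathcal G=\{g:\ F(g)\ge F_0,\ \ |G(g)/F(g)-u_0|\le\eta\lambda/2\}$$

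has probability at least $1/2$ under $\mathcal N(10u_0,I_d)$. The likelihood ratio of this law to $\mathcal N(0,I_d)$ has second moment $e^{100|u_0|^2}\le b^{100L^2}$. By Cauchy–Schwarz, $\mathcal G$ has standard Gaussian probability at least $\pi_0=b^{-100L^2}/4$.

*Conclusion.* Both $\pi_0$ and $F_0/M$ are at least $b^{-C}$, with $C$ independent of $C_1$. For large $C_1$, (13) therefore gives $\mathbb P(\mathcal E>\eta F_0/32)\le\pi_0/2$, and also $k\ge2/\pi_0$. If $g\in\mathcal G$ and $\mathcal E\le\eta F_0/32$, then $\hat F\ge F_0/2$ and $|G/F|\le2\lambda$, so

$$|\hat G/\hat F-G/F|\le4\lambda\mathcal E/F_0\le\eta\lambda/8 .$$

Each repetition thus proposes a point within $3\eta r/4$ of $w_0$ with probability at least $\pi_0/2$. All $k\Lambda$ repetitions miss with probability at most $e^{-\Lambda}$. Take a union bound over a maximal subset of $\mathcal W\cap B(c,r)$ with pairwise distances greater than $\eta r/4$. By Lemma 1(b), it has at most $b^{14}$ points. ∎

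### Proof of Theorem 1

Fix $C_1$, so that $k\le b^C$. By (7), we have $N\ge b^{C'}d\,\Gamma_n^*(\varepsilon)\Lambda$, where $C'$ can be made as large as we wish.

The set $S_0$ $1$-recovers $\mathcal W$. Suppose that $S_h$ $r$-recovers $\mathcal W$, where $r=2^{-h}$ and $h<h_*$. Then $r\ge\varepsilon\ge\sigma$. Fix $c\in S_h$ and let $M=M(w_c,r)$. Each batch is independent of the centers, maps and truncation levels used on it, so Lemma 2 applies conditionally. We argue outside the failure events of Lemmas 2 and 6.

Every $c'\in B(c,2r)$ has $|w_{c'}-w_c|\le6r$. By Lemma 1(a), $M(w_{c'},r)$ is within a factor $b^3$ of $M$. By (9) and Lemma 2, every score computed in this call has error at most $b^{C-C'/2}M$. Lemma 3 gives $b^{-C}M\le f(c)\le2M$. For large $C'$, the score errors are thus at most $\min\{f(c)/2,\ M/k,\ AM\gamma^8\}$. In particular, $b^{-C}M\le\hat f(c)\le3M$.

In Steps 2 and 3 we have $q\le2J$ and $p\le kd$, so $\bar V\le b^Cd\,\Gamma_n(r)M^2$. By Lemma 2 and the choice of $B$, the errors in these steps are at most

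$$b^C\,\frac{d\,\Gamma_n(r)\Lambda}{N}\,M+\frac{CM}{k^2}\le\frac Mk .$$

Lemmas 5, 6 and 4 now apply in turn. The call returns a point within $\eta r$ of each point of $\mathcal W\cap B(c,r)$, and it returns only points within $r/16$ of $\mathcal W$. The balls $B(c,r)$, $c\in S_h$, cover $\mathcal W$. So every point of $\mathcal W$ is within $\eta r+r/4\le r/2$ of $S_{h+1}$, and $S_{h+1}$ $(r/2)$-recovers $\mathcal W$.

The points $w_{c'}$, $c'\in S_{h+1}$, are more than $r/8$ apart. The disjoint balls of radius $r/16$ around them each have mass at least $b^{-4}/\Gamma_n(r)$. Hence $|S_{h+1}|\le b^4\Gamma_n(r)\le m$, and the algorithm does not abort.

By (7), there are at most $m^2$ calls. Each has at most $m^2$ failure events, each of probability at most $m^2e^{-\Lambda}$. The total is at most $m^6e^{-\Lambda}\le\delta$. The running time is polynomial in $m$ because $d,k,J,\Lambda,h_*\le m$. ∎

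### Proof of Theorem 2

**Part (a).** Put $r=\varepsilon$, and let $\mathcal C$ be an $\eta\varepsilon$-net of $B(0,1)$ with at most $(3/(\eta\varepsilon))^d$ points. Estimate all scores from all $m$ tasks and apply the rule in Step 5. Let $M=M(w,\varepsilon)$ for any $w\in\mathcal W$. Balance gives the mass condition of Lemma 4. Lemma 2 with $\Lambda=\log(2|\mathcal C|/\delta)$, together with (9), gives the accuracy condition. The retained points $\varepsilon$-recover $\mathcal W$. ∎

Part (b) rests on the fact that $n$ labels can take only so many distinguishable values.

**Lemma 7** *Let $\mu$ be $b$-balanced with finite support $\{w_a\}$, and let $n\le4\log b$ and $\sigma>0$. For a standard Gaussian $n\times d$ matrix $X$, put*

$$\mathcal Z=(2\pi\sigma^2)^{-n/2}\int_{\mathbb R^n}\max_a\,e^{-|y-Xw_a|^2/(4\sigma^2)}\,dy .$$

*Then $(\mathbb E\mathcal Z^2)^{1/2}\le b^C(R/\sigma)^n/M(w,R)$ for every support point $w$ and every $R\ge\sigma$.*

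*Proof.* Take a maximal subset of the support with pairwise distances greater than $R$. The balls of radius $R/2$ around its points are disjoint, so it has at most $b^2/M(w,R)$ points. The balls of radius $R$ cover the support. By the triangle inequality, it suffices to bound the contribution of one ball $B(z,R)$ by $b^C(R/\sigma)^n$ in $L^2$.

Let $\Theta$ be the maximum of $|X(w_a-z)|$ over this ball. We use three standard facts (Vershynin 2018).

- By the Chevet–Gordon inequality, $\mathbb E\Theta$ is at most $R\sqrt n$ plus the Gaussian width of the index set.
- By Dudley's inequality and Lemma 1(b), this width is at most $CR\int_0^1\sqrt{\ell\log_2(12/x)}\,dx\le CR\sqrt\ell$.
- Since $\Theta$ is $R$-Lipschitz in $X$, Gaussian concentration gives $(\mathbb E\Theta^{2n})^{1/(2n)}\le\mathbb E\Theta+CR\sqrt n\le CR\sqrt\ell$.

Put $\varsigma^2=\sigma^2+\Theta^2/n$. For $|x|\le\Theta$ we have $|y-x|^2\ge|y|^2/2-\Theta^2$, so

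$$e^{-|y-x|^2/(4\sigma^2)}\le e^{-|y-x|^2/(4\varsigma^2)}\le e^{n/4}e^{-|y|^2/(8\varsigma^2)} .$$

The ball therefore contributes at most $3^n(1+\Theta^2/(n\sigma^2))^{n/2}$. Its $L^2$ norm is at most $(C\ell/n)^{n/2}(R/\sigma)^n\le b^C(R/\sigma)^n$. ∎

**Part (b).** *The family.* Let $\Delta=100\varepsilon$. Let $c_1,\dots,c_K$ be a maximal subset of $\mathcal W$ with pairwise distances greater than $\Delta$, and let $p_a$ be the mass of the Voronoi cell of $c_a$. Put $\alpha=\Delta/(8\sqrt d)$. For $\theta=(\theta_a)\in[-\alpha,\alpha]^{Kd}$, let $\mu_\theta$ put mass $p_a$ at $w_a=c_a+\theta_a$. Every point moves by at most $9\Delta/8\le113\varepsilon$.

For $\rho>0$ and $\rho'=\max\{\rho,\Delta\}$,

$$b^{-3}M(c_a,\rho')\le\mu_\theta(B(w_a,\rho))\le b^2M(c_a,\rho'). \tag{15}$$

For the upper bound, all mass in $B(w_a,\rho)$ comes from $B(c_a,4\rho')$. For the lower bound, $B(c_a,\rho/2)$ is moved into $B(w_a,\rho)$ when $\rho\ge4\Delta$. When $\rho<4\Delta$, we use $p_a\ge M(c_a,\Delta/2)$.

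By (15) and (3), $\mu_\theta$ is $b^6$-balanced and its quantity (4) is at most $b^C\Gamma_n(\rho)$ for $\rho\ge\varepsilon$. By balance, the numbers $p_a$, $1/K$ and $M(w,\varepsilon)$ agree up to factors $b^C$. So do $\Gamma_n(\varepsilon)$ and $K^2V_n(c_1,\varepsilon)$.

*Fisher information.* Given $X$, let $\varrho_a$ be the density of $\mathcal N(Xw_a,\sigma^2I_n)$, and let $\pi_a=p_a\varrho_a/\sum_{a'}p_{a'}\varrho_{a'}$. The gradient of the log-likelihood of one task in $\theta_a$ is $\pi_aX^T(y-Xw_a)/\sigma^2$. Its Fisher information matrix $\mathcal I(\theta)$ thus satisfies

$$\operatorname{tr}\mathcal I(\theta)=\sigma^{-4}\,\mathbb E_X\int\sum_a\pi_a\,p_a\varrho_a\,|X^T(y-Xw_a)|^2\,dy . \tag{16}$$

We claim that

$$\operatorname{tr}\mathcal I(\theta)\le b^C\log(2/\varepsilon)\,\frac{n\,d\,K}{\varepsilon^2\,\Gamma_n(\varepsilon)} . \tag{17}$$

If $n>4\ell$, then $\Gamma_n(\varepsilon)\le b^CK$ by Lemma 1(d). Using $\pi_a\le1$ in (16) gives $\operatorname{tr}\mathcal I\le nd/\sigma^2$, and (17) follows.

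If $n\le4\ell$, use $\sum_a\pi_a=1$ to replace the weighted sum in (16) by a maximum. Since $x^2e^{-x^2/2}\le2e^{-x^2/4}$ and $\mathbb E|X|^4\le3n^2d^2$,

$$\operatorname{tr}\mathcal I(\theta)\le\frac{2\max_ap_a}{\sigma^2}\,\mathbb E\big[|X|^2\mathcal Z\big]\le\frac{b^Cnd}{\varepsilon^2K}\,(\mathbb E\mathcal Z^2)^{1/2}.$$

Splitting (3) into dyadic shells gives

$$V_n(c_1,\varepsilon)\le2^n\sum_{j=0}^{\lceil\log_2(1/\varepsilon)\rceil}2^{-jn}M(c_1,2^j\varepsilon).$$

So some $R\ge\varepsilon$ satisfies $(\varepsilon/R)^nM(c_1,R)\ge b^{-C}V_n(c_1,\varepsilon)/\log(2/\varepsilon)$. Apply Lemma 7 to $\mu_\theta$ with this $R$, and use (15). We obtain $(\mathbb E\mathcal Z^2)^{1/2}\le b^C\log(2/\varepsilon)K^2/\Gamma_n(\varepsilon)$, which proves (17).

*From information to error.* Give the coordinates of $\theta$ independent priors with density $\alpha^{-1}\cos^2(\pi x/(2\alpha))$ on $[-\alpha,\alpha]$. Each has Fisher information $\pi^2/\alpha^2$. The van Trees inequality (Gill and Levit 1995) states that every estimator satisfies

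$$\mathbb E|\hat\theta-\theta|^2\ge\frac{(Kd)^2}{m\,\mathbb E\operatorname{tr}\mathcal I(\theta)+Kd\,\pi^2/\alpha^2}.$$

By (8) and (17), the first term of the denominator is at most the second. Hence $\mathbb E|\hat\theta-\theta|^2\ge K\Delta^2/(128\pi^2)$.

Given a set estimator, let $\hat c_a$ be its nearest point to $c_a$, and let $\hat\theta_a$ be the projection of $\hat c_a-c_a$ onto $[-\alpha,\alpha]^d$. Always $|\hat\theta_a-\theta_a|\le\Delta/4$. If recovery succeeds, then $|\hat c_a-c_a|\le\Delta/8+\varepsilon$, and $\hat c_a$ is within $\varepsilon$ of some $w_{a'}$. The separation of the $c_a$ forces $a'=a$, so $|\hat\theta_a-\theta_a|\le\Delta/100$. The prior-averaged failure probability $P$ therefore satisfies

$$\frac1{128\pi^2}\le10^{-4}+\frac P{16},$$

which gives $P>1/100$. ∎

### Proof of Theorem 3

For $\rho>0$, let $h$ be the largest integer in $[0,H]$ with $\phi^{-h}>\rho$, or $0$ if there is none. By (2), $B(w_a,\rho)$ contains the level-$h$ group of $a$. If $h\ge1$, then $2\rho<\phi^{-(h-1)}/2$, so $B(w_a,2\rho)$ contains no leaf outside the level-$(h-1)$ group of $a$. Thus

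$$\beta^{-h}\le M(w_a,\rho)\le M(w_a,2\rho)\le\beta^{1-h},$$

and $\mu$ is $b$-balanced. Sorting the leaves by the first position $j$ at which they differ from $a$ gives

$$V_n(w_a,\rho)\le\beta^{1-h}+\sum_{j=1}^{h-1}\beta^{1-j}\phi^{-(h-1-j)n}\le\beta^{2-h}H\max\{1,\beta\phi^{-n}\}^H .$$

Since $(\beta\phi^{-n})^H=K^{1-n/D}$, we get $\Gamma_n^*(\varepsilon)\le\beta^2HK^{\max\{1,\,2-n/D\}}$.

**Part (a).** Theorem 1 gives a set that $\varepsilon$-recovers the leaves. Two of its points are within $2\varepsilon$ of each other exactly when they approximate the same leaf, so we keep one point $\hat w_a$ per leaf. For $h\le H$, (2) shows that $a$ and $a'$ share a level-$h$ group exactly when $|\hat w_a-\hat w_{a'}|\le\frac38\phi^{-h}$. This gives all groups, and $H$ is the first level at which they are all singletons.

**Part (b).** At $\varepsilon=\varepsilon_H$ we have $M(w_a,\varepsilon)=1/K$ and $V_n(w_a,\varepsilon)\ge\max\{1/K,\varepsilon^n\}$. If $n<D$, then $400^n\le\phi^{5D}=\beta^5$, so $\varepsilon^n\ge\beta^{-5}K^{-n/D}$. Hence $\Gamma_n(\varepsilon)\ge\beta^{-5}K^{\max\{1,\,2-n/D\}}$ for every $n$. Now apply Theorem 2(b). In its construction the points $c_a$ are exactly the leaves, and they move by at most $\Delta/8=\phi^{-H}/32$.

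**Part (c).** Let $a$ be the true leaf, and let $a'$ first differ from $a$ at position $j$. Let $e$ and $e'$ be the residuals of one sample at $\hat w_a$ and $\hat w_{a'}$. They are jointly Gaussian, with variances $s_0^2\le2\varepsilon^2$ and $s_1^2\ge(\phi^{-j}/2-\varepsilon)^2$ and some covariance $s_{01}$. For $x=1/(8\varepsilon^2)$,

$$\mathbb E\,e^{x(e^2-e'^2)}=\big[(1-2xs_0^2)(1+2xs_1^2)+4x^2s_{01}^2\big]^{-1/2}\le\frac{\sqrt8\,\varepsilon}{s_1}\le6\varepsilon\phi^j .$$

By Markov's inequality, $a'$ fits the $n$ samples at least as well as $a$ with probability at most $(6\varepsilon\phi^j)^n$. There are at most $\beta^{H-j+1}$ such leaves. Summing over $j\le h$ and using $\beta=\phi^D$ gives the claim.

**Part (d).** Let $\varrho_a$ again be the density of $\mathcal N(Xw_a,\sigma^2I_n)$. The Bayes rule succeeds with probability

$$\mathbb E_X\int\max_{\mathcal A}\frac1K\sum_{a\in\mathcal A}\varrho_a(y)\,dy\le\beta^{-h}\,\mathbb E\mathcal Z,$$

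where $\mathcal A$ ranges over the level-$h$ groups. Since $n<D\le4\log b$, Lemma 7 applies with $R=1$. It gives $\mathbb E\mathcal Z\le b^C\sigma^{-n}\le b^C\beta^{5}\beta^{nH/D}$. ∎

## Conclusion and Future Work

We determined how many Gaussian regression tasks are needed to learn a balanced hierarchy down to the noise level, up to logarithms, a factor $n$ and a fixed power of the local branching. For regular hierarchies the answer is $dK^{\max\{1,\,2-n/D\}}$. It is attained in polynomial time by an algorithm that also finds the number of levels.

Three questions remain open. When an intermediate scale is harder than the last one, $\Gamma_n^*(\varepsilon)$ can exceed $\Gamma_n(\varepsilon)$, and we do not know whether efficient algorithms must pay this difference. Our moment identity uses Gaussian features, and other designs need a new argument. Finally, we have not treated accuracies far below the noise level.
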